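# Closed-Form, Asymptotically Optimal Impulsive Reconfiguration of Eccentric Orbits over Many Precession Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed-time reconfiguration of all six orbit elements at minimum delta-v, under the full nonlinear dynamics of an axisymmetric oblate planet. The orbit is eccentric and lies away from the equatorial and critical inclinations. The reconfiguration spans many apsidal precession periods and lasts at most a fixed power of $1/J_2$. In this regime, an explicit formula requiring only two quartic equations gives the minimum delta-v of every sufficiently small reconfiguration. Its relative error is $O(J_2+\delta+1/\sigma)$, where $\delta$ is the size of the reconfiguration and $\sigma$ is proportional to the total precession angle. Under an explicit nondegeneracy condition, $1/\sigma$ improves to $1/\sigma^2$. Four impulses at explicit times reach the target exactly and attain the formula to this accuracy. The gaps in phase, perigee and node may be arbitrarily large. The linearized Keplerian problem is shown to behave differently. For every eccentricity in $(0,1)$ and every duration of at least two orbits, its minimum delta-v cannot be expressed by radicals, elementary functions and integrals.

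## I. Introduction

Formations in eccentric orbits need maneuver planners that are cheap to evaluate and whose distance from the optimum is known. The goal is a formula that covers every direction of reconfiguration, couples in-plane and out-of-plane control, and stays valid when the orbit is perturbed.

Existing closed-form solutions meet parts of this goal. Gaias and D'Amico [1] treated near-circular orbits in relative orbit elements. Chernick and D'Amico [2] added oblateness for near-circular orbits and obtained particular solutions for eccentric ones. Their reachable set method [3], the starting point of this work, applies at any eccentricity. It plans in a linear Keplerian model and handles the out-of-plane motion separately. Its optimality claim requires the target to lie in a nested reachable set determined by one dominant plane. Later work added differential drag [4] and refined the eccentric state representation [5]. The Keplerian out-of-plane problem has a complete analytical solution [6]. General linear problems are solved numerically [7, 8], using the duality of Neustadt [9] and the primer vector of Lawden [10].

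A second line of work uses oblateness to save propellant on long transfers between near-circular orbits. Cerf [11] placed the spacecraft on an intermediate drift orbit, and Shen and Casalino [12] derived an analytical estimate of the cost. Huang et al. [13] assumed two impulses in the first revolution and two in the last, and corrected them iteratively. The optimality of these methods is assessed numerically. Apsidal transfers between coaxial ellipses with a shared plane change are classical, as is the observation that precession makes orientation free when time is unlimited [14]. Goncharova and Ovseevich [15] described the long-time shapes of reachable sets for linear impulsive systems. The drift orbit and the apsidal transfer are both borrowed here.

This paper makes three contributions.

First, it gives a closed-form delta-v for all six elements of an eccentric orbit and proves that it is asymptotically the global minimum (Theorem 1). The proof covers the nonlinear, unaveraged dynamics and compares against schemes with any number of impulses. It requires a small reconfiguration, a duration of many precession periods that is polynomially bounded in $1/J_2$, and an orbit away from the circular, equatorial and critically inclined cases.

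Second, under the same conditions on the orbit and duration, it removes any restriction on the angular separation (Corollary 1). For orbits of equal size, shape and inclination, the cost reduces to one square root.

Third, it proves that the linearized Keplerian problem has no elementary solution at any positive eccentricity, for any duration of at least two orbits (Theorem 2). Precession, which is usually dropped in order to obtain a closed form, is therefore what makes one available here.

## II. Problem Statement

Units are chosen so that the gravitational parameter and the equatorial radius equal one, and $\varepsilon=J_2>0$. The deputy moves in the potential

$$U=-\frac1r+\frac{\varepsilon}{2r^3}\Big(\frac{3z^2}{r^2}-1\Big)+\varepsilon^2W(r,z). \tag{1}$$

Here $W$ is a fixed smooth function that contains the higher zonal harmonics. The elements are grouped as $q=(a,e,i)$ and $\varphi=(M,\omega,\Omega)$. Write $\eta=\sqrt{1-e^2}$, $n=a^{-3/2}$ and $h=\sqrt a\,\eta$. The true anomaly is $\nu$, and $\theta=\omega+\nu$.

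Fix an integer $m\ge2$ and a compact set $\mathcal Q$ of triples $q$ on which

$$a(1-e)>1,\qquad 0<e<1,\qquad 0<i<\pi,\qquad 5\cos^2 i\ne1. \tag{2}$$

Unless stated otherwise, the positive constants $C$ and $c$ and those in $O(\cdot)$ depend only on $\mathcal Q$, $W$ and $m$. They may change from line to line. Elements are the mean elements of Lemma 1 below.

The deputy starts at $(q_0,\varphi_0)$ with $q_0\in\mathcal Q$. It must be at $(q_f,\varphi_f)$ at time $T$, for example at a prescribed offset from a chief. Let $(\bar q,\bar\varphi)$ be its uncontrolled trajectory. As in [3], the target is described by a pseudo-state,

$$\Delta q=q_f-\bar q(T),\qquad \Delta\varphi=\varphi_f-\bar\varphi(T).$$

A maneuver scheme is a finite set of impulses $\delta v_k$ at times $t_k\in[0,T]$, and its cost is $V=\sum_k|\delta v_k|$. The problem is to find the infimum $\delta v_{\min}$ of $V$ over the schemes that reach the target exactly.

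Angles are real numbers and are followed continuously. During an impulse they are followed along the straight segment between the two velocities. The target therefore fixes the numbers of revolutions, as in Lambert's problem, and Sec. VII removes this convention. Schemes that leave the domain of the mean elements cost at least a fixed amount by Lemma 2, so they never compete below.

The dimensionless duration is $\sigma=\varepsilon T$. It is comparable to the angle through which the apsides precess.

## III. Background

### A. Astrodynamics in Mean Elements

The first-order secular rates of $\varphi$ are

$$f(q)=\big(n,\ \kappa(5\cos^2i-1),\ -2\kappa\cos i\big),\qquad \kappa=\frac{3\varepsilon n}{4h^4}.$$

Set $\Lambda=\operatorname{diag}(1,\varepsilon^{-1},\varepsilon^{-1})$, so that $\Lambda f$ does not depend on $\varepsilon$. The next lemma is the normal form of Brouwer [16] and Deprit [17], carried to order $\ell=2m+2$. Appendix A gives the proof.

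**Lemma 1.** *For small $\varepsilon$ and $q$ in a fixed neighborhood of $\mathcal Q$, there are mean elements that differ from the osculating ones by $O(\varepsilon)$ in the $C^2$ norm. In these elements the uncontrolled motion is exactly*

$$\dot q=\varepsilon^\ell R_1(q,\varphi),\qquad \dot\varphi=f(q)+\varepsilon\Lambda^{-1}f_1(q)+\varepsilon^\ell R_2(q,\varphi). \tag{3}$$

*The functions $f_1,R_1,R_2$ and their first derivatives are bounded uniformly in $\varepsilon$.*

Let $(u_R,u_T,u_N)$ be the radial, along-track and normal components of an impulse, and let $\mathcal E=-1/(2a)$. The Gauss variational equations are

$$\delta\mathcal E=\frac{e\sin\nu}{h}u_R+\frac hr u_T,\qquad \delta h=ru_T,\qquad h\,\delta i=r\cos\theta\,u_N, \tag{4}$$

$$\begin{aligned}
\delta\Omega&=\frac{r\sin\theta}{h\sin i}u_N,\\
\delta\omega+\cos i\,\delta\Omega&=\frac{-h^2\cos\nu\,u_R+(h^2+r)\sin\nu\,u_T}{he},\\
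\delta M+\eta(\delta\omega+\cos i\,\delta\Omega)&=-\frac{2r}{\sqrt a}u_R .
\end{aligned} \tag{5}$$

Evaluated at $q_0$, they define control input matrices $G(\varphi)$ for $q$ and $\Gamma(\varphi)$ for $\varphi$. The radial column of $\Gamma$ is $O(1)$, its along-track column is $O(|\sin\nu|)$, and its normal column is $O(|\sin\theta|)$. From here on, $a,e,i,n,h,\kappa$ refer to $q_0$.

### B. Drift Offset

Let $A=\partial f/\partial q$ at $q_0$. The *drift offset* $b=(TA)^{-1}\Delta\varphi$ is the constant change of $q$ that would produce $\Delta\varphi$ by linearized drift alone. Define

$$\chi=\frac{\delta\kappa}{\kappa}=-\frac72\frac{\delta a}{a}+\frac{4e\,\delta e}{\eta^2}.$$

The variations of the two slow rates are $\kappa[(5\cos^2i-1)\chi-10\sin i\cos i\,\delta i]$ and $2\kappa[-\chi\cos i+\sin i\,\delta i]$. Solving gives

$$\begin{aligned}
b_a&=-\frac{2a\,\Delta M}{3nT}, & \chi&=-\frac{\Delta\omega+5\cos i\,\Delta\Omega}{\kappa T(1+5\cos^2i)},\\
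b_e&=\frac{\eta^2}{4e}\Big(\chi+\frac{7b_a}{2a}\Big), & b_i&=\frac{(1-5\cos^2i)\Delta\Omega-2\cos i\,\Delta\omega}{2\kappa T\sin i\,(1+5\cos^2i)}.
\end{aligned} \tag{6}$$

Thus $\Lambda A$ has a bounded inverse, and $\|(TA)^{-1}\|\le C/\sigma$. The size of the reconfiguration is defined as

$$\delta=|\Delta q|+|b|.$$

A small $\delta$ does not require a small separation. Gaps of order one in all three angles contribute only $O(1/\sigma)$ to $\delta$.

The following lemma controls the nonlinear motion even when the deputy laps its uncontrolled trajectory many times. It is proved in Appendix B. For a controlled trajectory, set

$$\xi=q-\bar q,\qquad \psi=(TA)^{-1}(\varphi-\bar\varphi).$$

Write $G_k=G(\varphi_k)$ and $H_k=(TA)^{-1}\Gamma(\varphi_k)$, where $\varphi_k$ are the deputy's own angles at the $k$th impulse.

**Lemma 2.** *Let $\varepsilon^{-1}\le T\le\varepsilon^{-m}$, and let $\varepsilon$ and $\rho$ be small. Suppose that $V\le\rho$, and that $|\xi|+|\psi|\le\rho$ at time $0$ or at time $T$. Then the trajectory stays in the domain of Lemma 1, and $|\xi|+|\psi|\le C\rho$ throughout. For $0\le t'\le t\le T$,*

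$$\begin{aligned}
\xi(t)&=\xi(t')+\sum G_k\delta v_k+O((\varepsilon+\rho)\rho),\\
\psi(t)&=\psi(t')+\frac{t-t'}{T}\xi(t')+\sum\Big(\frac{t-t_k}{T}G_k+H_k\Big)\delta v_k+O((\varepsilon+\rho)\rho),
\end{aligned} \tag{7}$$

*where the sums run over the impulses between $t'$ and $t$.*

### C. Reachable Set of $(a,e,i)$

Let $r_p,r_a$ be the apsidal radii and $v_j=h/r_j$ the apsidal speeds. Suppose that the apsides lie on the line of nodes. By Eq. (4), a change $x=(x_a,x_e,x_i)$ of $q$ is produced by one impulse at each apsis. The along-track components are

$$u_p=\frac{(1+e)x_a+a x_e}{4a^2v_p},\qquad u_a=\frac{(1-e)x_a-a x_e}{4a^2v_a}, \tag{8}$$

and the normal components, signed by $\cos\theta$, satisfy $r_ps_p+r_as_a=hx_i$. Define

$$N(x)=\min_{r_ps_p+r_as_a=hx_i}\Big(\sqrt{u_p^2+s_p^2}+\sqrt{u_a^2+s_a^2}\Big). \tag{9}$$

This is a norm, and its unit ball is the convex hull of two ellipses. Every minimizer satisfies

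$$r_a^2s_p^2(u_a^2+s_a^2)=r_p^2s_a^2(u_p^2+s_p^2). \tag{10}$$

Indeed, Eq. (10) is the squared stationarity condition if both impulses are nonzero, and both sides vanish otherwise. Eliminating $s_a$ leaves a quartic in $s_p$ with nonzero leading coefficient. Hence $N$ is evaluated by radicals, by comparing at most four real roots.

Write a covector $\lambda$ on $q$-space as $\lambda\cdot\delta q=\alpha\,\delta\mathcal E+\beta\,\delta h+\gamma h\,\delta i$. Its dual norm is

$$N^*(\lambda)=\max_{j\in\{p,a\}}\sqrt{(\alpha v_j+\beta r_j)^2+\gamma^2r_j^2}.$$

**Lemma 3.** *If $N^*(\lambda)\le1$, then for every $\varphi$,*

$$|G(\varphi)^{\mathsf T}\lambda|^2\le1-c\sin^2\nu-\gamma^2\sin^2\theta. \tag{11}$$

*Proof.* Equation (4) gives $G^{\mathsf T}\lambda=(\alpha e\sin\nu/h,\ \alpha h/r+\beta r,\ \gamma r\cos\theta)$. By the vis-viva equation, its squared length is $\Psi(r)-\gamma^2r^2\sin^2\theta$, where

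$$\Psi(r)=\alpha^2\Big(\frac2r-\frac1a\Big)+2\alpha\beta h+(\beta^2+\gamma^2)r^2 .$$

The larger of $\Psi(r_p)$ and $\Psi(r_a)$ is $N^*(\lambda)^2$. Also $\Psi''=4\alpha^2/r^3+2(\beta^2+\gamma^2)\ge cN^*(\lambda)^2$. Therefore

$$\Psi(r)\le N^*(\lambda)^2\,[1-c(r-r_p)(r_a-r)].$$

The claim follows from $(r-r_p)(r_a-r)=e^2r^2\sin^2\nu/\eta^2$ and $r>1$. ∎

The unit ball of $N$ is therefore exactly the set of linearized changes of $q$ that are reachable at unit cost when all anomalies and all arguments of perigee are available.

## IV. Reachable Delta-v Minimum

### A. General Methodology

Let $(\hat q,\hat\varphi)$ be the uncontrolled trajectory that passes through the target at time $T$. The delta-v is computed in four steps.

1. Compute $b$ from Eq. (6).

2. Let $t_1^*$ be the first perigee passage ($\bar M\in2\pi\mathbb Z$) at or after the first instant at which $\bar\omega\in\pi\mathbb Z$. Let $t_4^*$ be the last perigee passage of $(\hat q,\hat\varphi)$ at or before the last instant in $[0,T]$ at which $\hat\omega\in\pi\mathbb Z$. Set $t_2^*=t_1^*+\pi/n$ and $t_3^*=t_4^*-\pi/n$.

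3. Split $\Delta q$ into a departure leg and an arrival leg:

$$d=\frac{Tb-(T-t_4^*)\Delta q}{t_4^*-t_1^*},\qquad d'=\Delta q-d. \tag{12}$$

4. Evaluate

$$\boxed{F=N(d)+N(d').} \tag{13}$$

By Eq. (2), the apsides precess at a rate of at least $c\varepsilon$. The fraction of time spent waiting for them to reach the nodes therefore satisfies

$$w=\frac{t_1^*+T-t_4^*}{T}\le\frac C\sigma .$$

Take $\sigma$ large enough that $w\le1/4$. Then Eq. (12) and its inverse give $c\delta\le F\le C\delta$.

### B. Optimality

Let $\dot\omega$ denote the second component of $f(q_0)$.

**Theorem 1.** *There are constants $c$, $C$ and $\sigma_0$ with the following property. Suppose that $q_0\in\mathcal Q$, $\varepsilon\le c$, $\delta\le c$ and $\sigma_0/\varepsilon\le T\le\varepsilon^{-m}$. Then, in the field of Eq. (1):*

**(a)** *Four impulses at $t_1^*,\dots,t_4^*$ reach the target exactly. Each is within $C(\varepsilon+\delta)\delta$ of its value in Table 1, and their cost is at most $[1+C(\varepsilon+\delta)]F$.*

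**(b)** *Every scheme that reaches the target costs at least $[1-C(\varepsilon+\delta+\sigma^{-2}+w)]F$. In particular,*

$$\delta v_{\min}=\big[1+O(\varepsilon+\delta+\sigma^{-1})\big]F .$$

**(c)** *Let $0<\varrho<1$. Suppose that $|d_i|\ge\varrho|d|$ and $|d'_i|\ge\varrho|d'|$, and that $|\dot\omega|t_1^*$ and $|\dot\omega|(T-t_4^*)$ are at most $\pi-\varrho$. Then, with a constant that also depends on $\varrho$,*

$$\delta v_{\min}=\big[1+O(\varepsilon+\delta+\sigma^{-2})\big]F .$$

**(d)** *Let $0\le\zeta\le1$. Every scheme that reaches the target at cost at most $(1+\zeta)F$ satisfies*

$$\sum_k|\delta v_k|\sin^2\nu_k\le C(\zeta+\varepsilon+\delta+\sigma^{-1})F .$$

The hypothesis of (c) says that both legs include a plane change, and that no alignment of apsides and nodes falls just outside the time window. Part (d) says that every nearly optimal scheme spends almost all of its propellant near the apsides. Part (a) is proved in Sec. V and the other parts in Sec. VI.

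## V. Closed-form Maneuver Scheme

Table 1 lists the scheme. The components come from Eqs. (8)–(10), and $\varsigma,\varsigma'$ are the signs of $\cos\bar\omega(t_1^*)$ and $\cos\hat\omega(t_4^*)$. The first two impulses enter the drift orbit $q_0+d$, and the last two leave it.

**Table 1. Four-impulse scheme**

| Time | Location | Radial | Along-track | Normal |
|---|---|---|---|---|
| $t_1^*$ | perigee | $0$ | $u_p(d)$ | $\varsigma s_p(d)$ |
| $t_2^*$ | apogee | $0$ | $u_a(d)$ | $-\varsigma s_a(d)$ |
| $t_3^*$ | apogee | $0$ | $u_a(d')$ | $-\varsigma' s_a(d')$ |
| $t_4^*$ | perigee | $0$ | $u_p(d')$ | $\varsigma' s_p(d')$ |

*Proof of Theorem 1(a).* A small error in the first pair can shift the arrival phase by many revolutions. The proof therefore shoots from both ends.

For $y\in\mathbb R^3$, define a correction pair with components $u_p(y)$, $u_a(y)$, $s_p=0$ and $s_a=hy_i/r_a$. It is linear in $y$. Take $y=(y_1,y_2)$ with $|y|\le\delta$. Add the correction for $y_1$ to the first pair of Table 1, and the correction for $y_2$ to the second pair. Regard the impulses as inertial vectors, resolved in the local frames of $(\bar q,\bar\varphi)$ for the first pair and of $(\hat q,\hat\varphi)$ for the second.

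Propagate forward from the initial state to $T/2$ with the first pair. Propagate backward from the target to $T/2$ with the second pair. Both endpoints depend continuously on $y$. The forward arc starts with $(\xi,\psi)=(0,0)$ and the backward arc with $(\xi,\psi)=(\Delta q,b)$. Lemma 2 applies to both with $\rho=C\delta$.

The two impulses of a pair are half an orbit apart. At the burn times, each arc is therefore within $O(\delta)$ of the uncontrolled trajectory used to define its impulses. Hence $\sin\nu$ and $\sin\theta$ are $O(\varepsilon+\delta)$ at all four burns.

Write $\simeq$ for equality up to $O((\varepsilon+\delta)\delta)$. Equations (4) and (5) give

$$G_1\delta v_1+G_2\delta v_2\simeq d+y_1,\qquad G_3\delta v_3+G_4\delta v_4\simeq d'+y_2,\qquad H_k\delta v_k\simeq0 .$$

Set $\tau^+=\tfrac12-t_1^*/T$ and $\tau^-=t_4^*/T-\tfrac12$, both in $[\tfrac14,\tfrac12]$. The half-orbit delays contribute $O(\delta/T)=O(\varepsilon\delta)$. By Eq. (7), the forward $(+)$ and backward $(-)$ values at $T/2$ are

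$$\begin{aligned}
\xi^+&\simeq d+y_1, & \psi^+&\simeq\tau^+(d+y_1),\\
\xi^-&\simeq d-y_2, & \psi^-&\simeq b-\tfrac12\Delta q+\tau^-(d'+y_2).
\end{aligned}$$

Equation (12) cancels the terms in the differences that do not involve $y$. The mismatch is thus

$$(\xi^+-\xi^-,\ \psi^+-\psi^-)=Ly+E(y),\qquad Ly=(y_1+y_2,\ \tau^+y_1-\tau^-y_2),$$

where $E$ is continuous and $|E|\le C(\varepsilon+\delta)\delta$. The matrix $L$ has a bounded inverse.

For small $\varepsilon+\delta$, the map $y\mapsto-L^{-1}E(y)$ sends the ball $|y|\le\delta$ into itself. The Brouwer fixed-point theorem gives a fixed point, and it satisfies $|y|\le C(\varepsilon+\delta)\delta$. At that point the two arcs join exactly. The cost is at most $F+C|y|$, and $\delta\le CF$. ∎

## VI. Error Analysis

This section bounds the saving available to any other scheme. The primer vector is evaluated along the competing trajectory itself, so that trajectory need not stay close to a reference.

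### A. Primer Vector Identity

Take a scheme that reaches the target. It suffices to treat $V\le2F$, so Lemma 2 applies with $\rho=C\delta$. Set

$$\tau_k=\frac{t_k-t_1^*}{t_4^*-t_1^*},\qquad \tilde H_k=\frac{T}{t_4^*-t_1^*}H_k .$$

Apply Eq. (7) on $[0,T]$ and substitute into Eq. (12). This gives

$$d\simeq\sum_k\big[(1-\tau_k)G_k+\tilde H_k\big]\delta v_k,\qquad d'\simeq\sum_k\big[\tau_kG_k-\tilde H_k\big]\delta v_k .$$

Choose $\lambda_0,\lambda_1$ in the unit ball of $N^*$ with $\lambda_0\cdot d=N(d)$ and $\lambda_1\cdot d'=N(d')$. With $\lambda(\tau)=(1-\tau)\lambda_0+\tau\lambda_1$,

$$F\simeq\sum_kp_k\cdot\delta v_k,\qquad p_k=G_k^{\mathsf T}\lambda(\tau_k)+\tilde H_k^{\mathsf T}(\lambda_0-\lambda_1). \tag{14}$$

### B. Bound on the Primer Vector

Let $N^*(\lambda)\le1$, and consider the two vectors $G_k^{\mathsf T}\lambda$ and $\tilde H_k^{\mathsf T}(\lambda_0-\lambda_1)$. By Eqs. (4) and (5), their components have the orders

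$$\big(O(|\sin\nu_k|),\ O(1),\ O(|\gamma|)\big)\qquad\text{and}\qquad \sigma^{-1}\big(O(1),\ O(|\sin\nu_k|),\ O(|\sin\theta_k|)\big).$$

Their inner product is therefore $O(\sigma^{-1})(|\sin\nu_k|+|\gamma\sin\theta_k|)$. Combine this with Lemma 3, complete the squares, and use $|p|\le(1+|p|^2)/2$. The result is

$$\big|G_k^{\mathsf T}\lambda+\tilde H_k^{\mathsf T}(\lambda_0-\lambda_1)\big|\le1-c\big(\sin^2\nu_k+\gamma^2\sin^2\theta_k\big)+C\sigma^{-2}. \tag{15}$$

*Proof of Theorem 1(b) and (d).* For $\tau_k\in[0,1]$, the covector $\lambda(\tau_k)$ lies in the unit ball of $N^*$ by convexity. For other $\tau_k$, it is within $Cw$ of $\lambda_0$ or $\lambda_1$. In both cases,

$$|p_k|\le1-c\sin^2\nu_k+C(\sigma^{-2}+w).$$

Equation (14) and $V\le2F$ now give

$$F+c\sum_k|\delta v_k|\sin^2\nu_k\le V+C(\varepsilon+\delta+\sigma^{-2}+w)F .$$

Both statements follow. ∎

### C. Removing the Waiting Term

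*Proof of Theorem 1(c).* Constants in this proof may depend on $\varrho$. The first step is to bound the normal multiplier $\gamma_0$ of $\lambda_0$ away from zero.

If $d=0$, choose $(\alpha,\beta,\gamma)=(0,0,1/r_a)$. Otherwise, let $(u_j,s_j)$ attain $N(d)$. The equality $\lambda_0\cdot d=N(d)$ forces equality in the Cauchy–Schwarz inequality at each apsis, so $s_j=\gamma_0r_j|(u_j,s_j)|$. Hence

$$h|d_i|\le|\gamma_0|\,r_a^2N(d),$$

and $|\gamma_0|\ge c$.

Now consider an impulse with $t_k<t_1^*$, and set $x=|\dot\omega|(t_1^*-t_k)\in[0,\pi-\varrho]$. On both the controlled and the uncontrolled trajectory, $\omega$ changes at the rate $\dot\omega+O(\varepsilon(\varepsilon+\delta))$. Its jumps total $O(\delta)$. Also $t_1^*=O(1/\varepsilon)$, and $\bar\omega(t_1^*)$ is within $O(\varepsilon)$ of $\pi\mathbb Z$. It follows that

$$|\sin\omega_k|\ge\sin x-C(\varepsilon+\delta)\ge cx-C(\varepsilon+\delta).$$

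Apply Eq. (15) with $\lambda=\lambda_0$. Use $|\sin\omega_k|\le|\sin\nu_k|+|\sin\theta_k|$ and $|\lambda(\tau_k)-\lambda_0|\le Cx/\sigma$. Then

$$|p_k|\le1-cx^2+Cx/\sigma+C(\varepsilon+\delta+\sigma^{-2})\le1+C(\varepsilon+\delta+\sigma^{-2}).$$

For $t_k>t_4^*$ the same argument applies to $\lambda_1$ and $\hat\omega$, starting from time $T$. For the remaining impulses, Eq. (15) applies directly. Equation (14) and part (a) complete the proof. ∎

## VII. Arbitrary Angular Separations

A physical target fixes $\Delta\varphi$ only modulo $2\pi$. Let $\delta v_{\rm phys}$ be the infimum of the cost over all schemes that reach it, and set

$$F_{\min}=\min_{j\in\mathbb Z^3}F(\Delta q,\Delta\varphi+2\pi j).$$

The times $t_k^*$ do not depend on $j$. The function being minimized is convex in $j$ and tends to infinity with $|j|$.

**Corollary 1.** *There are constants $c$ and $\sigma_1$ with the following property. If $q_0\in\mathcal Q$, $\varepsilon\le c$, $|\Delta q|\le c$ and $\sigma_1/\varepsilon\le T\le\varepsilon^{-m}$, then for arbitrary angles,*

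$$\delta v_{\rm phys}=\big[1+O(\varepsilon+|\Delta q|+\sigma^{-1})\big]F_{\min},$$

*and four impulses attain this value. If also $q_f=q_0$, then*

$$\delta v_{\rm phys}=\frac{2na\eta}{\kappa T(1+5\cos^2i)}\min\sqrt{\frac{(\Delta\omega+5\cos i\,\Delta\Omega)^2}{(7+e)^2}+\frac{\big[(1-5\cos^2i)\Delta\Omega-2\cos i\,\Delta\omega\big]^2}{4(1+e)^2\sin^2i}}+O\Big(\frac1T+\frac1{\sigma^2}\Big), \tag{16}$$

*where the minimum is over shifts of $\Delta\omega$ and $\Delta\Omega$ by multiples of $2\pi$.*

*Proof.* Some shift places $\Delta\varphi$ in $[-\pi,\pi]^3$, so $F_{\min}\le C(|\Delta q|+\sigma^{-1})$. The minimizing shift has $\delta\le CF_{\min}$, and Theorem 1(a) gives the upper bound.

By Lemma 2, a scheme of cost $V\le2F_{\min}$ reaches some shifted target with $\delta\le CV$. Theorem 1(b), applied to that target, gives the lower bound.

Now let $q_f=q_0$. Then $\Delta q=O(\varepsilon^\ell T)=O(1/T)$, so $F=2N(b)/(1-w)+O(1/T)$. By Eq. (6), shifts of $\Delta M$ move $b$ in steps of size $O(1/T)$ along the line on which $\chi$ and $b_i$ are fixed. It remains to minimize $N$ on that line.

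Since $\chi=-\tfrac32\,\delta a/a-4\,\delta h/h$, an apsidal impulse $(u,s)$ changes $(\chi,i)$ by

$$\frac{1}{na\eta}\big(-(7\mp e)u,\ (1\mp e)s\big),$$

with the upper signs at perigee. The ellipse reachable at unit cost from apogee contains the one reachable from perigee. The minimum of $N$ on the line is therefore

$$na\eta\sqrt{\chi^2/(7+e)^2+b_i^2/(1+e)^2}.$$

Substituting Eq. (6) and using $F_{\min}=O(1/\sigma)$ gives Eq. (16). ∎

## VIII. Keplerian Orbits

Consider now the linear unperturbed model of [3], with $a=n=1$ and the Euclidean cost. Let $E$ be the eccentric anomaly, $x=\cos E$ and $r=1-ex$. Resolve the relative inclination vector along and across the line of apsides. An impulse at time $t$ changes the final state by its inner products with the rows of Table 2.

**Table 2. Keplerian effect of an impulse**

| Element | Row (radial, along-track, normal) |
|---|---|
| $\delta a$ | $g_1=(2e\sin E/r,\ 2\eta/r,\ 0)$ |
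| $\delta\lambda_e$ | $g_2=(-2r,0,0)-\tfrac32(T-t)g_1$ |
| $\delta e$ | $g_3=(\eta\sin\nu,\ \eta(\cos\nu+x),\ 0)$ |
| $e(\delta\omega+\cos i\,\delta\Omega)$ | $g_4=(-\eta\cos\nu,\ \eta\sin\nu+\sin E,\ 0)$ |
| $\delta\tilde i_x$ | $g_5=(0,\ 0,\ (x-e)/\eta)$ |
| $\delta\tilde i_y$ | $g_6=(0,\ 0,\ \sin E)$ |

Let $J(y)$ be the minimum delta-v for the pseudo-state $(0,0,0,1,0,y)$. This target turns the line of apsides and tilts the orbit plane.

A function is *Liouvillian* if it can be built from constants and its variable by finitely many arithmetic operations, radicals, exponentials, logarithms, differentiations and integrations. This class includes the trigonometric functions and their inverses, and it is closed under composition.

**Theorem 2.** *For each $e\in(0,1)$ there is a $y_0$ with the following property. For every time window of at least two orbits and every $y>y_0$,*

$$J(y)^2=\min_{|x|<1}\Big[\frac1{B(x)}+\frac{y^2}{1-x^2}\Big],\qquad B(x)=\eta^2+(1-x^2)\Big(1+\frac{2\eta^2}{1-ex}\Big). \tag{17}$$

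*The function $J$ is not Liouvillian on any subinterval of $(y_0,\infty)$.*

The proof is in Appendix C. Galois theory has been used to exclude formulas in geometric optimization since the work of Bajaj [18], and polynomial formulations of orbit transfer appear in [19].

Equation (17) does not involve the duration, so passing to long durations does not produce a Keplerian analogue of Eq. (13). The theorem does not exclude methods that solve a scalar equation numerically, as the method of [3] does.

## IX. Validation and Scope

Equation (16) can be compared with the near-circular literature. Formally set $e=0$ and leave $\Delta\omega$ free. Minimizing $2na\sqrt{\chi^2/49+b_i^2}$ subject to $\Delta\Omega=2\kappa T(b_i\sin i-\chi\cos i)$ gives

$$\frac{na\,|\Delta\Omega|}{\kappa T\sqrt{49\cos^2i+\sin^2i}} .$$

This is the long-duration limit of the estimate in [12] for orbits with equal $a$ and $i$. It is only a consistency check, because $e=0$ is outside the hypotheses. No numerical simulation is reported here.

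The durations covered are long. For the orbit of the first test in [3] ($a=15{,}000$ km, $e=0.5$, $i=10^\circ$), the apsides turn through $180^\circ$ in about 105 days, so Theorem 1 concerns transfers lasting years. Long durations are inherent in cheap transfers across large gaps: by Lemma 2, a scheme of small cost $V$ shifts $\omega$ and $\Omega$ by only $O(\sigma V)$.

The constants have not been evaluated, and they are not uniform near the orbits excluded by Eq. (2). The times and the leading values of the impulses are explicit in the mean elements. The small correction that makes the arrival exact is proved to exist but is not given in closed form.

## X. Conclusion

For an eccentric, inclined, noncritical orbit about an axisymmetric oblate planet, small reconfigurations over many precession periods have a closed-form solution that is asymptotically optimal in the nonlinear dynamics. The three angular requirements determine a drift orbit. Entering and leaving that orbit each cost a norm whose unit ball is the convex hull of two ellipses. Four impulses suffice, and every nearly optimal scheme concentrates its propellant near the apsides.

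Without precession, the linearized minimum delta-v is not Liouvillian at any positive eccentricity, for any duration of at least two orbits. The transition between these two regimes remains open, as do near-circular and critically inclined orbits.

## Appendix A: Mean Elements

By Eq. (2), the Delaunay variables are smooth canonical coordinates near $\mathcal Q$. Their actions are $\sqrt a$, $h$ and $h\cos i$. The Hamiltonian is $K_0+\varepsilon P_1+\varepsilon^2P_2$, where $K_0=-1/(2a)$, and it does not depend on $\Omega$. Each step below composes it with the time-one flow of a small generating Hamiltonian and expands in $\varepsilon$.

First eliminate $M$. For $j=1,\dots,\ell-1$, let $P_j$ be the current coefficient of $\varepsilon^j$. Use the generator $\varepsilon^jS$, where

$$\{K_0,S\}=\langle P_j\rangle_M-P_j .$$

This equation has a periodic solution because $n\ne0$. All other new terms have order at least $j+1$. The first-order term becomes

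$$K_1=\langle P_1\rangle_M=\frac{1-3\cos^2i}{4a^3\eta^3},$$

which does not depend on $\omega$.

Next eliminate $\omega$. For $j=2,\dots,\ell-1$, use the generator $\varepsilon^{j-1}S$, where $S$ is independent of $M$ and $\Omega$ and

$$\{K_1,S\}=\langle P_j\rangle_\omega-P_j .$$

This equation is solvable because the derivative of $K_1$ with respect to the action $h$ is a nonzero multiple of $5\cos^2i-1$. Since $\{K_0,S\}=0$, the other new terms have order at least $\min(j+1,2j-1)=j+1$. Those of order below $\ell$ remain independent of $M$.

There are finitely many steps, and each generator is $O(\varepsilon)$ with all its derivatives. The final Hamiltonian is $K_0+\varepsilon K_1+\varepsilon^2K_2+\varepsilon^\ell R$, where $K_2$ depends only on the actions and $\varepsilon$. Both $K_2$ and $R$ have derivatives bounded uniformly in $\varepsilon$. Hamilton's equations give Eq. (3). ∎

## Appendix B: Proof of Lemma 2

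Start at the endpoint where the hypothesis holds. Work on the largest time interval on which $q$ stays in a fixed ball about $q_0$ inside the domain of Lemma 1. On that interval, set

$$X=\sup|\xi|,\qquad Y=T^{-1}\sup|\varphi-\bar\varphi| .$$

An impulse changes the elements by $O(|\delta v_k|)$, and initially $|\varphi-\bar\varphi|\le CT\rho$. Subtract the two copies of Eq. (3) and use $\varepsilon^\ell T^2\le\varepsilon^2$. This gives

$$X\le C\rho+C\varepsilon^2(X+Y),\qquad Y\le C\rho+CX+C\varepsilon^2(X+Y).$$

Hence $X+Y\le C\rho$. Also $|\bar q-q_0|\le C\varepsilon^\ell T\le C\varepsilon$. The trajectory therefore cannot leave the ball, and the interval is all of $[0,T]$.

Between impulses, $\dot\xi=O(\varepsilon^\ell T\rho)=O(\varepsilon^2\rho/T)$. Moreover,

$$\Lambda(\dot\varphi-\dot{\bar\varphi})=\Lambda A\xi+O((\varepsilon+\rho)|\xi|)+O(\varepsilon^{\ell-1}T\rho).$$

Since $\Lambda A$ has a bounded inverse, $T\dot\psi=\xi+O((\varepsilon+\rho)\rho)$.

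At an impulse, Lemma 1 and Taylor's formula show that $q$ and $\varphi$ jump by $G_k\delta v_k$ and $\Gamma(\varphi_k)\delta v_k$, up to $O((\varepsilon+\rho)|\delta v_k|)$. Since $\|(TA)^{-1}\|\le C$, the variable $\psi$ jumps by $H_k\delta v_k$ with an error of the same order. Summing the jumps and integrating gives Eq. (7) and the bound on $\psi$. ∎

## Appendix C: Proof of Theorem 2

**The candidate value.** From $r\sin\nu=\eta\sin E$, one finds $|g_4|^2=B(x)$. The identity

$$\frac{1-x^2}{r}=\frac{2-r-\eta^2/r}{e^2}$$

shows that $B$ is concave on $[-1,1]$. It is also positive there, so the bracket in Eq. (17) is strictly convex.

Write $B=P/r$ and $B'=2Q/r^2$. The two cubics in $x$ are

$$P=\eta^2r+(1-x^2)(r+2\eta^2),\qquad Q=\frac{r^3-e^2r^2-\eta^4}{e}.$$

The stationarity condition in Eq. (17) is

$$y^2=R(x):=\frac{Q(x)(1-x^2)^2}{x\,P(x)^2}. \tag{18}$$

Since $Q(0)=e\eta^2>0$, the function $R$ has a simple pole at $0$. For large $y$, the minimizer $x(y)$ is therefore positive and analytic, and it tends to $0$. Let $\tilde J$ be the square root of the right side of Eq. (17), and let $E=\arccos x(y)$.

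**Lower bound.** Set $\lambda_4=1/(\tilde JB)$ and $\lambda_6=y/(\tilde J\sin^2E)$, evaluated at $x(y)$. Consider the primer vector $p=\lambda_4g_4+\lambda_6g_6$. Its squared length is the concave function $\lambda_4^2B(x)+\lambda_6^2(1-x^2)$. At $x(y)$ this function is stationary and equals one, so $|p|\le1$ everywhere. Every scheme therefore costs at least $\lambda_4+\lambda_6y=\tilde J$.

**Attainment.** Apply the impulses $\tfrac12\tilde Jp$ at the anomalies $+E$ and $-E$, at times $t_+$ and $t_-$. Their total cost is $\tilde J$. The products of $p$ with $g_1$, $g_3$ and $g_5$ are odd in $E$ and cancel. The fourth and sixth elements change by $1$ and $y$. Since $g_1\cdot g_4=4\eta\sin E/r$, the second element changes by

$$\tilde J\lambda_4\eta\Big[2(x-e)-\frac{3\sin E}{r}(t_--t_+)\Big].$$

This vanishes when $t_--t_+=2r(x-e)/(3\sin E)$, a value that tends to $-2e/3$ as $y\to\infty$.

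A window of two orbits contains two consecutive passages through $+E$, with a passage through $-E$ between them. Thus $t_--t_+$ can be either $2\pi-2M$ or $-2M$, where $M=E-e\sin E\to\pi/2-e$. Because $\pi-2e>2e/3$, the required value lies between these two for all large $y$, independently of the window. A convex combination of the two schemes reaches the target at cost $\tilde J$. This proves Eq. (17).

**Monodromy.** The signs of $P$ at $-\infty,-1,1,1/e,+\infty$ are $-,+,+,-,+$. So $P$ has three simple roots, none equal to $\pm1$ or $1/e$. Since $2Q=rP'+eP$, none of them is a root of $Q$.

As a cubic in $r$, $eQ$ is negative at both of its critical points, $0$ and $2e^2/3$. Hence $Q$ has three simple roots. Also

$$Q(0)\ne0,\qquad Q(\pm1)=\mp(1\mp e)^2(3\pm2e)\ne0 .$$

The fraction in Eq. (18) is therefore reduced and has degree seven. Its zeros have multiplicities $2,2,1,1,1$.

The monodromy group of $R^{-1}$ acts transitively on seven sheets. A loop around $0$ gives a permutation that is not the identity and fixes three sheets. By a theorem of Galois, only the identity fixes two points in a solvable transitive group of prime degree [20]. The group is therefore not solvable.

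A Liouvillian algebraic function of one variable has a solvable monodromy group [21], so no branch of $R^{-1}$ is Liouvillian. Finally, differentiating Eq. (17) at its minimizer gives

$$\frac{d(J^2)}{dy}=\frac{2y}{1-x(y)^2}.$$

If $J$ were Liouvillian on an interval, then $x(y)$ would be too. So would $x(\sqrt Y)$, which is a branch of $R^{-1}(Y)$. This is a contradiction. ∎

## References

[1] Gaias, G., and D'Amico, S., "Impulsive Maneuvers for Formation Reconfiguration Using Relative Orbital Elements," *Journal of Guidance, Control, and Dynamics*, Vol. 38, No. 6, 2015, pp. 1036–1049.

[2] Chernick, M., and D'Amico, S., "New Closed-Form Solutions for Optimal Impulsive Control of Spacecraft Relative Motion," *Journal of Guidance, Control, and Dynamics*, Vol. 41, No. 2, 2018, pp. 301–319.

[3] Chernick, M., and D'Amico, S., "Closed-Form Optimal Impulsive Control of Spacecraft Relative Motion Using Reachable Set Theory," arXiv:2002.07832, 2020.

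[4] Hunter, M., and D'Amico, S., "Closed-form Optimal Propulsive-Differential Drag Control for Large Reconfigurations of Spacecraft Swarms," arXiv:2610.31973.

[5] Takubo, Y., and D'Amico, S., "Unified Relative Orbital Element Framework for Eccentric Formation Flying," arXiv:2610.09379, 2026.

[6] Serra, R., Arzelier, D., and Rondepierre, A., "Analytical Solutions for Impulsive Elliptic Out-of-Plane Rendezvous Problem via Primer Vector Theory," *IEEE Transactions on Control Systems Technology*, Vol. 26, No. 1, 2018.

[7] Koenig, A. W., and D'Amico, S., "Fast Algorithm for Fuel-Optimal Impulsive Control of Linear Systems with Time-Varying Cost," *IEEE Transactions on Automatic Control*, Vol. 66, No. 9, 2021, pp. 4029–4042.

[8] Foss, E., and D'Amico, S., "Efficient Input-Constrained Impulsive Optimal Control of Linear Systems with Application to Spacecraft Relative Motion," arXiv:2510.03423, 2025.

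[9] Neustadt, L. W., "Optimization, a Moment Problem, and Nonlinear Programming," *Journal of the SIAM, Series A: Control*, Vol. 2, No. 1, 1964, pp. 33–53.

[10] Lawden, D. F., *Optimal Trajectories for Space Navigation*, Butterworths, London, 1963.

[11] Cerf, M., "Multiple Space Debris Collecting Mission: Optimal Mission Planning," *Journal of Optimization Theory and Applications*, Vol. 167, No. 1, 2015, pp. 195–218.

[12] Shen, H.-X., and Casalino, L., "Simple ΔV Approximation for Optimization of Debris-to-Debris Transfers," arXiv:2004.02225, 2020.

[13] Huang, A.-Y., Luo, Y.-Z., and Li, H.-N., "Fast Optimization of Impulsive Perturbed Orbit Rendezvous with Finite Iterations," arXiv:2108.04759, 2021.

[14] Marec, J.-P., *Optimal Space Trajectories*, Elsevier, Amsterdam, 1979.

[15] Goncharova, E. V., and Ovseevich, A. I., "Asymptotics of Reachable Sets of Linear Dynamical Systems with Impulsive Control," *Journal of Computer and Systems Sciences International*, Vol. 46, No. 1, 2007, pp. 46–55.

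[16] Brouwer, D., "Solution of the Problem of Artificial Satellite Theory Without Drag," *Astronomical Journal*, Vol. 64, 1959, p. 378.

[17] Deprit, A., "Canonical Transformations Depending on a Small Parameter," *Celestial Mechanics*, Vol. 1, 1969, pp. 12–30.

[18] Bajaj, C., "The Algebraic Degree of Geometric Optimization Problems," *Discrete & Computational Geometry*, Vol. 3, 1988, pp. 177–191.

[19] Avendaño, M., Martín-Molina, V., Martín-Morales, J., and Ortigas-Galindo, J., "An Algebraic Approach to the Minimum-Cost Multi-Impulse Orbit Transfer Problem," arXiv:1508.02243, 2015.

[20] Cox, D. A., *Galois Theory*, 2nd ed., Wiley, Hoboken, 2012, Sec. 14.1.

[21] Khovanskii, A., *Topological Galois Theory: Solvability and Unsolvability of Equations in Finite Terms*, Springer, Heidelberg, 2014.
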